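# Sequential Gaussian Equivalence and an Exact Invariance Principle for Markov Sequences with a Smooth Positive Transition Density

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov sequence of order $k$ in $[0,1]^d$ is considered, with known starting values and an unknown transition density $p$ that is bounded away from zero and lies in a Hölder ball of order $\beta$. Put $D=(k+1)d$. A variance-stabilizing map $\Xi$ is constructed. For $\beta>D/2$, the Markov sequence and a sequence of independent white noise observations with mean $\Xi(p)$ can be turned into one another without knowledge of $p$. If the first $n$ terms are available at once, this requires no further look-ahead and no extra observations, and the best total variation error for the whole infinite sequence is $n^{-(2\beta-D)/(4\beta+2D)}$, up to a logarithmic factor. An almost sure invariance principle follows in which the transformed and the Gaussian sequences eventually coincide, and stopping rules transfer in both directions. The equivalence fails for $\beta\le D/2$. For $\beta<D/2$ no Gaussian shift experiment is asymptotically equivalent to the Markov sample.

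**Keywords:** almost sure invariance principle, asymptotic equivalence, transition density, variance stabilization, recursive estimators, sequential procedure.

**A.M.S. Classification Nos.** 62B15, 62G07, 62L12, 62M05, 60F15.

## 1. Introduction

Suppose that observations $X_1,X_2,\dots$ with an unknown density arrive one at a time. Yamato (1971) studied a kernel estimator that can be updated at each arrival, and Wegman and Davies (1975) proposed another, based on the sum

$$\sum_{j\le n}h_j^{-1/2}K\big((x-X_j)/h_j\big).$$

They approximated this sum by Brownian motion in the manner of Strassen (1964), and then turned to stopping rules. Such an approximation treats one statistic, leaves an unbounded error, and is built from the unknown law. One would prefer to turn the data themselves into independent Gaussian observations, as they arrive and without losing information. One would like this above all for dependent data, to which recursive estimators are often applied (Masry, 1986).

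For independent observations on an interval and a fixed sample size, Nussbaum (1996) proved asymptotic equivalence with white noise when $\beta>1/2$. Brown and Zhang (1998) showed this condition to be sharp, and Brown, Carter, Low and Zhang (2004) gave explicit maps. Ray and Schmidt-Hieber (2018) found the exact rate for $1/2<\beta\le1$, and noted that greater smoothness or dimension calls for other methods. For dependent data there are fixed-sample results on autoregression (Grama and Neumann, 2006), diffusions (Dalalyan and Reiß, 2007) and Gaussian time series (Golubev, Nussbaum and Zhou, 2010). We know of none for an unrestricted smooth transition density. Greenshtein (1996) treats the exact comparison of sequential experiments.

In this paper we prove a global and sequential equivalence for Markov sequences with a smooth transition density bounded away from zero. Section 2 finds the Gaussian model. Sections 3 and 4 give a local theorem for uniformly ergodic chains, with constants free of the dimension. The main result is Theorem 4 in Section 5. Section 6 shows that it is sharp up to a logarithmic factor, and Section 7 applies it to stopping rules. Independent observations are included as the case $k=0$, but our concern is with $k\ge1$.

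Fix $d\ge1$, $k\ge0$ and $0<\eta<1$, and let $D=(k+1)d$. Given the past, $X_i\in[0,1]^d$ has density $p(x,\cdot)$, where $x=(X_{i-k},\dots,X_{i-1})$. The values $X_{1-k},\dots,X_0$ are fixed and known. For $\beta>0$ and $M>1$, the class $\Sigma=\Sigma(\beta,M)$ is defined by

$$\int p(x,y)\,dy=1,\qquad p\ge\eta,\qquad \|p\|_\beta\le M. \tag{1}$$

Here $\|p\|_\beta$ is the usual Hölder norm, formed from the derivatives of order less than $\beta$. The stationary density of $k$ consecutive terms is $\pi_p$.

In a separable Hilbert space, an $N(\mu,I)$ observation is one whose coordinates are independent normal variables with unit variance and with the coordinates of $\mu$ as means. A map between sequences is *nonanticipating from time $n$* if its $t$-th output is a function of the first $\max(t,n)$ inputs and of independent auxiliary randomness. For $n=1$ we say simply *nonanticipating*. No bound on its storage is imposed. Its *error* is the total variation distance $\|P-Q\|=\sup_A|P(A)-Q(A)|$ between the law of its output and the target law.

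We write $L=\log N$, with $N\ge3$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. A Square Root for Transition Densities

For independent observations the Gaussian mean is $2\sqrt p$, because this map carries Fisher information to the Hilbert norm. For a Markov sequence the information per step in a direction $h$ is $\iint\pi_ph^2/p$, and the weight $\pi_p$ itself varies with $p$. We generate this weight by an excursion of the split chain of Nummelin (1978) and Athreya and Ney (1978), and then adjust the information by attaching Gaussian marks.

**Theorem 1:** There is a map $\Xi$, depending only on $d,k,\eta$, from bounded transition densities $p\ge\eta$ into a separable Hilbert space, with the following properties.

(a) The first of two orthogonal components of $\Xi(p)$ is a fixed positive multiple of $\sqrt p\in L^2([0,1]^D)$.

(b) For each $p$ there is a linear map $\Xi'_p$, defined on bounded $h$ with $\int h(x,y)\,dy=0$, such that
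$$|\Xi'_ph|^2=\iint\pi_p(x)\frac{h(x,y)^2}{p(x,y)}\,dx\,dy .$$

(c) If $p,p_0\le M$, then $|\Xi(p)-\Xi(p_0)-\Xi'_{p_0}(p-p_0)|\le C\|p-p_0\|_\infty^2$.

**Proof:** Toss independent coins with probability $\varepsilon=\eta/2$ of heads. Let $\tau$ be the time at which the first run of $k$ heads is completed, with $\tau=1$ if $k=0$. Its law is free of $p$ and it has all moments. Put $\ell=E\tau$.

Let $s_0$ be uniform on $[0,1]^{kd}$. For $i=1,\dots,\tau$, draw $x_i$ uniformly if the $i$-th toss is a head, and from the density $(p(s_{i-1},\cdot)-\varepsilon)/(1-\varepsilon)$ otherwise. Let $s_i$ be the last $k$ values. At step $i$ also record a white noise on $[0,1]^d$ with mean $\psi_i(p(s_{i-1},\cdot))$, where

$$\psi_i'(u)=\Big(\frac{A_i}{u}-\frac1{u-\varepsilon}\Big)^{1/2},\qquad \psi_i(1)=0,\qquad A_1=3,\quad A_i=4\ \ (i\ge2).$$

These functions are smooth for $u>3\varepsilon/2$. Let $\lambda$ be the law of the whole record when $p\equiv1$, and let $f_p$ be the density of the record with respect to $\lambda$. Define

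$$\Xi(p)=\ell^{-1/2}\big(\sqrt p,\sqrt{f_p}\big)\in L^2([0,1]^D)\oplus L^2(\lambda),$$

and let $\Xi'_ph$ be its derivative in the direction $h$. Part (a) is clear.

The sequence $s_i$ moves according to $p$, the time $\tau$ is a stopping time, and $s_\tau$ is uniform like $s_0$. Hence the measure $E\sum_{i\le\tau}\delta_{s_{i-1}}$ is invariant, and so equals $\ell\pi_p$.

Write $J(x)=\int h^2/p\,dy$. The score of $f_p$ is a sum of martingale differences. At step $i$ the transition contributes conditional variance $\int h^2/(p-\varepsilon)\,dy$, and the mark contributes $\int\psi_i'(p)^2h^2\,dy$. These add to $A_iJ(s_{i-1})$. The Fisher information of $f_p$ is therefore $4\ell\int\pi_pJ-\int J$, and

$$|\Xi'_ph|^2=\frac1{4\ell}\Big(\int J+4\ell\int\pi_pJ-\int J\Big)=\int\pi_pJ .$$

For (c), put $h=p-p_0$ and $l_t=\log f_{p_0+th}$. Under $p_0+th$, given the coins and the path, $l_t'$ is a sum of $\tau$ terms. Each is normal with mean and standard deviation at most $C\|h\|_\infty$ in absolute value. The same holds for $l_t''$ with $C\|h\|_\infty^2$. Thus

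$$\big\|\partial_t^2\sqrt{f_{p_0+th}}\big\|^2=E\big(\tfrac12l_t''+\tfrac14l_t'^2\big)^2\le C\|h\|_\infty^4E\tau^4 .$$

The first component obeys the same bound, and Taylor's formula gives (c). □

Our Gaussian model is a sequence $Y_1,Y_2,\dots$ of independent $N(\Xi(p),I)$ observations.

## 3. Recursive Transformations of Normal Observations

Call $y\mapsto Ay+B\xi$ a *filter* if $\xi$ is an auxiliary standard normal vector, $AA^T+BB^T=I$, and the $t$-th block of the output involves only the first $t$ blocks of $y$. A filter turns $N(u,I)$ into $N(Au,I)$, and $\|A\|\le1$. The first lemma is a finite-dimensional form of the interpolation theorem of Arveson (1975). Inequalities between symmetric matrices are in the sense of quadratic forms.

**Lemma 1:** Let $P_i,Q_i$ be matrices with $q$ columns, let $\Lambda\ge0$, and suppose that
$$V_t=\Lambda+\sum_{i\le t}(P_i^TP_i-Q_i^TQ_i)\ge0,\qquad 0\le t\le N .$$
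There is a filter, whose $t$-th block of rows depends only on $\Lambda$ and $(P_i,Q_i)_{i\le t}$, such that $|A(P_i\theta)_i-(Q_i\theta)_i|^2\le\theta^T\Lambda\theta$ for all $\theta$.

**Proof:** The stacked matrices $(V_{t-1}^{1/2};P_t)$ and $(V_t^{1/2};Q_t)$ have the same Gram matrix, so a partial isometry $O_t$ takes the first to the second. Start from a standard normal $z_0$, and define the outputs $y_t'$ by
$$(z_t;y'_t)=O_t(z_{t-1};y_t)+(I-O_tO_t^T)\xi_t .$$
Each step has orthonormal rows, so this is a filter. If $y_t$ had mean $P_t\theta$ and $z_0$ had mean $\Lambda^{1/2}\theta$, then $z_t$ and $y_t'$ would have means $V_t^{1/2}\theta$ and $Q_t\theta$. Giving $z_0$ mean zero moves the mean of the output by at most $|\Lambda^{1/2}\theta|$. □

We shall use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\zeta_i$ be independent centered $q_1\times q_2$ matrices of norm at most $R$, and let $\|\sum E\zeta_i\zeta_i^T\|$ and $\|\sum E\zeta_i^T\zeta_i\|$ be at most $\sigma^2$. Then

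$$P\Big(\Big\|\sum\zeta_i\Big\|\ge x\Big)\le(q_1+q_2)\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big). \tag{2}$$

The next lemma passes between a random and a constant regression design. Reiß (2008) used a triangular correction for this purpose at a fixed sample size. Here each block of the correction is given its own delay.

**Lemma 2:** Let $\Gamma\ge0$ have trace at most 1, and let $0\le r\le c_0/L$ for a small absolute constant $c_0$. Let $a_1,\dots,a_N$ be i.i.d. in $\mathbb R^q$, with
$$|a_i|\le1,\qquad(1-r)\Gamma\le Ea_ia_i^T\le(1+r)\Gamma .$$
Put $u=(a_i^T\theta)_{i\le N}$ and $v=(\Gamma^{1/2}\theta)_{i\le N}$. There are filters with matrices $A$ and $A'$, whose $t$-th blocks of rows depend only on $\Gamma,r,N,a_1,\dots,a_t$, such that for all $\theta$
$$E|Au-v|^2+E|A'v-u|^2\le CL^5|\theta|^2+CNL^2r^2\,\theta^T\Gamma\theta .$$
The constant $C$ is absolute.

**Proof:** Deleting the part of $\theta$ that belongs to eigenvalues of $\Gamma$ at most $1/N$ changes $u$ and $v$ by at most $2|\theta|^2$ in expected squared length. We ignore those coordinates in the input and fill them with noise in the output. So we may assume that all eigenvalues exceed $1/N$, and then $q\le N$.

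Group the eigenvalues into the ranges $(2^{-l},2^{1-l}]$, $1\le l\le K$, where $K\le CL$. Superscripts will denote the corresponding blocks. Let $\Omega$ be multiplication by $2^l$ on block $l$. Put $e_i=\Gamma^{-1/2}a_i$ and $\vartheta=\Gamma^{1/2}\theta$. Then
$$|e_i^l|^2\le2^l,\qquad\|Ee_ie_i^T-I\|\le r,\qquad\vartheta^T\Omega\vartheta\le2|\theta|^2 .$$

Let $\zeta_i=e_ie_i^T-Ee_ie_i^T$ and $S(B)=\sum_{i\in B}\zeta_i$. For $j\le l$, the block $\zeta=\zeta_i^{jl}$ satisfies $\|\zeta\|\le2\cdot2^{(j+l)/2}$, $E\zeta\zeta^T\le2^{l+1}I$ and $E\zeta^T\zeta\le2^{j+1}I$. By (2), except with probability $1/(2N)$,

$$\|S^{jl}(B)\|\le CL\sqrt{(|B|+2^j)2^l}\quad\text{for all }j\le l\text{ and all intervals }B\subset[1,N]. \tag{3}$$

For each pair $j<l$, divide the positive integers into consecutive intervals $B_1,B_2,\dots$, where the interval starting at $t$ has length $\lceil2^j+t2^{j-l}\rceil$. The lengths do not decrease, and at most $CL2^{l-j}$ of the intervals meet $[1,N]$. Define
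$$U_i^{jl}=\frac1{|B_b|}\sum_{h\in B_{b-1}}e_h^j(e_h^l)^T,\qquad i\in B_b,\ b\ge2,$$
and let all other blocks of $U_i$ be zero. Put $U_i^\circ=U_i-EU_i$, and note that $\|EU_i\|\le Kr$. We need two estimates.

First, let $T_t=\sum_{i\le t}(\zeta_i-U_i^\circ-U_i^{\circ T})$. For $j<l$ and $t\in B_b$, the block $T_t^{jl}$ is $S^{jl}(B_b\cap[1,t])$ plus a fraction of $S^{jl}(B_{b-1})$, with $B_0$ empty. So (3) gives $\|T_t^{jl}\|\le CL(2^{j+l}+t2^j)^{1/2}$, and this also holds for $j=l$. The bound is at most $CL\sqrt{s_js_l}$, where $s_l=2^l+\sqrt{t2^l}$. By the Cauchy–Schwarz inequality over the $K$ blocks,

$$\pm T_t\le C_1L^2\big(\Omega+\sqrt t\,\Omega^{1/2}\big). \tag{4}$$

Second, for $j<l$,
$$\sum_{i\le N}(U_i^{\circ jl})^TU_i^{\circ jl}\le\sum_{B_b\subset[1,N]}\frac{S^{jl}(B_b)^TS^{jl}(B_b)}{|B_b|}.$$
The terms on the right are independent and nonnegative definite, and their means add to at most $CL2^lI$. On (3), each has norm at most $CL^22^l$. Replace each term by zero when its norm exceeds this level, center, and apply (2). Outside a further event of probability $1/(2N)$, the sum is at most $CL^32^lI$ for every pair $j<l$. Summing over the blocks gives

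$$\sum_{i\le N}U_i^{\circ T}U_i^\circ\le CL^5\Omega . \tag{5}$$

Now set
$$H_i=C_1L^2i^{-1/2}\Omega^{1/2},\qquad G_i^\pm=U_i\pm(H_i+3KrI),\qquad Z_i^\pm=I+G_i^\pm .$$
By (5),

$$\sum_{i\le t}G_i^{\pm T}G_i^\pm\le CL^5\Omega+48K^2r^2tI. \tag{6}$$

Moreover,
$$\sum_{i\le t}(Z_i^{\pm T}Z_i^\pm-e_ie_i^T)=-T_t\pm2\sum_{i\le t}H_i\pm6KrtI+R_t+\sum_{i\le t}G_i^{\pm T}G_i^\pm ,$$
where $R_t=\sum_{i\le t}E(U_i+U_i^T-e_ie_i^T+I)$ has norm at most $3Krt$. Choose $c_0$ so that $Kr\le1/16$. With $\Lambda=CL^5\Omega$, (4) and (6) give, for every $t\le N$,
$$\sum_{i\le t}Z_i^{-T}Z_i^-\le\Lambda+\sum_{i\le t}e_ie_i^T,\qquad\sum_{i\le t}e_ie_i^T\le\Lambda+\sum_{i\le t}Z_i^{+T}Z_i^+ .$$
Here $Z^{\pm T}$ denotes the transpose of $Z^\pm$.

Apply Lemma 1 with parameter $\vartheta$, taking $(P_i,Q_i)=(e_i^T,Z_i^-)$ for $A$ and $(P_i,Q_i)=(Z_i^+,e_i^T)$ for $A'$. Replacing $Z_i^\pm\vartheta$ by $\vartheta$ costs a multiple of $\sum|G_i^\pm\vartheta|^2$, which (6) bounds as required.

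If the condition of Lemma 1 fails at some time, output fresh noise from then on. This has probability at most $1/N$, and each squared error is always at most $4N|\theta|^2$. □

## 4. Local Equivalence

We recall a consequence of Girsanov's theorem and Pinsker's inequality. Let $V$ be a process started at zero, with unit diffusion matrix and bounded adapted drift $b$, and let $W$ be known at time zero. Let $V'$ be a like process whose drift is a bounded nonanticipating functional $b'(s,W,V')$. Then

$$\|\mathcal L(W,V)-\mathcal L(W,V')\|^2\le\tfrac14E\int_0^\infty|b(s)-b'(s,W,V)|^2\,ds. \tag{7}$$

We first treat independent observations with covariates. As in Eldan, Mikulincer and Zhai (2020), each observation is embedded in its own Brownian path, and the paths are run side by side. At each instant of this artificial time we apply Lemma 2 along the order of arrival.

Let $\mu_0(dw)P_0(dx|w)$ be a known law on a product of standard Borel spaces, with expectation $E_0$. Let $\phi(w,x)\in\mathbb R^q$ satisfy $|\phi|\le1$ and $\int\phi(w,x)P_0(dx|w)=0$. Put $F=E_0\phi\phi^T$.

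**Theorem 2:** Let $r\le c_0/(3L)$. Suppose that $(W_i,X_i)$, $i\le N$, are i.i.d. with law $\mu(dw)(1+\theta^T\phi)P_0(dx|w)$, where
$$|\theta^T\phi|\le r,\qquad|d\mu/d\mu_0-1|\le r .$$
Let $G_i$ be i.i.d. $N(F^{1/2}\theta,I)$, independent of the $W_i$. There are nonanticipating maps from $(W_i,X_i)$ to $(W_i,G_i)$ and back, which leave the $W_i$ unchanged and do not depend on $\theta$ or $\mu$, with error at most
$$CL^3\big(|\theta|+\sqrt N r^2\big).$$
The constant $C$ is absolute.

**Proof:** Under $P_0$, represent $X$ as a function of $W$ and a uniform variable. Drawing that variable from its null conditional law given $(W,X)$ does not involve the parameter. We may thus assume that $P_0(\cdot|w)$ is uniform on $[0,1]$.

Let $\sigma_l=\pm1$ be the binary digits of $X$, and put $M_l=E_0[\phi|W,\sigma_1,\dots,\sigma_l]$. Then $M_0=0$ and $M_l=M_{l-1}+\sigma_lv_l$, where $v_l$ depends on $W$ and the earlier digits. Choose $J$ with $E_0|\phi-M_J|^2\le1/N$. Replacing $\phi$ by $M_J$ changes the law of the sample by at most $C|\theta|$, by the Hellinger bound for products. After this change the digits beyond the $J$-th are fair coins, and we drop them.

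Given $W$, read digits from a Brownian path $B$ as follows. Put $\tau_0=0$. Let $\tau_l$ be the first time after $\tau_{l-1}$ at which $B$ has moved by $c_l=|v_l|+2^{-l}$, and let $\sigma_l$ be the direction of that move. Put $a(s)=v_l/c_l$ on $[\tau_{l-1},\tau_l)$, and $a(s)=0$ for $s\ge\tau_J$. Then $|a|\le1$, and
$$M(s)=\int_0^sa\,dB=E_0[M_J\mid W,B(u),u\le s].$$

Step $l$ has expected duration $c_l^2$, and $|M_J|\le1$. So the conditional expectation of $(\tau_J-s)_+$, given the path up to $s$, is bounded by an absolute constant. It follows that $\tau_J$ has an exponential tail, uniformly in $J$.

Choose an integer $S\le CL$, and then a small $\kappa$ with $1/\kappa$ an integer, so that $\bar a(s)=a(\kappa\lfloor s/\kappa\rfloor)1_{\{s<S\}}$ satisfies
$$E_0\int|a-\bar a|^2\,ds\le N^{-2}.$$
This is possible because $a$ has at most $J$ jumps. For $0\le j<S/\kappa$ put $\Gamma_j=E_0a(j\kappa)a(j\kappa)^T$. By the Itô isometry, $\|\kappa\sum_j\Gamma_j-F\|\le C/N$. Lemma 1, applied to one observation at a time, therefore converts between the $G_i$ and arrays of independent vectors

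$$G_{ij}\sim N(\sqrt\kappa\,\Gamma_j^{1/2}\theta,I), \tag{8}$$

with total error at most $C|\theta|$.

Given $W_i$ and the observed digits, draw $B_i$ from Wiener measure conditioned on those digits. Given $W_i$, this path has density $1+\theta^TM_J$ with respect to Wiener measure. Its drift is thus
$$b_i(s)=\frac{\theta^Ta_i(s)}{1+\theta^TM_i(s)},$$
where $a_i(s)$ and $M_i(s)$ are the processes above for the $i$-th path. The joint density of $(W_i,B_i)$ relative to the null law lies between $1-3r$ and $1+3r$. Hence Lemma 2 applies to the vectors $a_i(j\kappa)$, with $\Gamma_j$ and $3r$. Also, since $|\theta^TM(s)|\le r$ and $E_0\int(\theta^Ta)^2ds\le r^2$,

$$E\int(b_i-\theta^T\bar a_i)^2\,ds\le C(r^4+|\theta|^2N^{-2}). \tag{9}$$

To produce (8), apply on each interval $[j\kappa,(j+1)\kappa]$ the first filter of Lemma 2 to the increments of $(B_1,\dots,B_N)$, using an independent Brownian motion as auxiliary noise. The resulting process has unit diffusion matrix and drift $A_j(b_i(s))_i$. Take its increments, divided by $\sqrt\kappa$, as the $G_{ij}$. By (7), (9) and Lemma 2, the squared error is at most

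$$C\Big(Nr^4+SL^5|\theta|^2+NL^2r^2\,\kappa\sum_j\theta^T\Gamma_j\theta\Big)\le CL^6(|\theta|^2+Nr^4). \tag{10}$$

Conversely, given (8), build the $N$ paths one interval at a time. Compute the $a_i(j\kappa)$ from the paths built so far. Apply the second filter to $(G_{ij})_i$, multiply by $\sqrt\kappa$ to get the next increments, and interpolate by independent Brownian bridges. After time $S$ continue without drift. On the $j$-th interval these paths have drift $A_j'(\Gamma_j^{1/2}\theta)_i$, a function of the $W_i$ and of their own past. Use (7) with $V$ the true paths, so that the expectation is under the law for which Lemma 2 was verified. The bound is again (10). Finally, read off the digits.

In both directions, induction on $j$ shows that the first $i$ outputs use only the first $i$ inputs. □

We now pass to Markov chains. Write $\delta(P)=\sup_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|$. Let $P_0$ be a known transition kernel on a standard Borel space, with $\delta(P_0^m)\le1/4$ and invariant law $\pi_0$. Let $\phi(x,y)\in\mathbb R^q$ satisfy $|\phi|\le1$ and $\int\phi(x,y)P_0(x,dy)=0$. Put $F=\iint\phi\phi^T\,\pi_0(dx)P_0(x,dy)$.

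**Theorem 3:** Let $X_1,\dots,X_N$ be a chain with known initial state and kernel $P=(1+g)P_0$, where
$$|\theta^T\phi|\le r,\qquad|g-\theta^T\phi|\le r^2 .$$
There are nonanticipating maps from this chain to $N$ independent $N(F^{1/2}\theta,I)$ vectors and back, not depending on $\theta$ or $g$, with error at most
$$CL^5\big(|\theta|+\sqrt Nr^2\big)+C/N .$$
The constant $C$ depends only on $m$.

**Proof:** We may assume that $N$ is large and $r\le N^{-1/4}$. Then $\delta(P^m)\le1/2$. Put $b=m\lceil5L\rceil$, so that

$$\delta(P^b)\le N^{-3},\qquad\delta(P_0^{i-1})\,\delta(P_0^{b-i})\le N^{-3}\quad(1\le i\le b). \tag{11}$$

Let $n=\lceil N/2b\rceil$, and imagine the chain continued to time $(2n+1)b$. Put $Z_j=X_{jb}$, and let $R_j$ be the part of the path strictly between $Z_j$ and $Z_{j+1}$. Fix a measurable version of the $b$-step bridge of $P_0$. Given the $Z_j$, the $R_j$ are independent, and each has the bridge law of $P_0$ tilted by $\prod(1+g)$.

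For a path $x_0,\dots,x_b$, let $T=\sum_{i=1}^b\phi(x_{i-1},x_i)$, and let $s(x_0,x_b)$ be the mean of $T$ under the null bridge. With $E_0$ referring to the stationary null chain, put
$$\phi^0(y)=E_0[T|X_b=y],\qquad\phi^1=T-s .$$
Consider the following simplified model.

- The $Z_j$, $j\ge1$, are i.i.d. with law $(1+\theta^T\phi^0)\pi_0$.
- The segment $R_0$ is a null bridge.
- Each other $R_j$ has density $1+\theta^T\phi^1$ with respect to the null bridge.

By (11), the true $Z_j$ are within $N^{-2}$ of an i.i.d. sample from $\pi_0P^b$. Since $\prod(1+g)=1+\theta^TT+O(b^2r^2)$, the density of $\pi_0P^b$ and those of the bridges differ from their simplified forms by factors $1+O(b^2r^2)$. Each such replacement adds $O(b^4r^4)$ to the relative entropy. The change in $R_0$ costs $Cb\|g\|_\infty$. Thus the two models differ by at most $C(\sqrt Nb^2r^2+b|\theta|+N^{-2})$.

The simplified model consists of three i.i.d. samples:

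- the $Z_j$, with no covariate;
- the $R_{2j-1}$, with covariates $(Z_{2j-1},Z_{2j})$;
- the $R_{2j}$, $j\ge1$, with covariates $(Z_{2j},Z_{2j+1})$.

Theorem 2 applies to each, with score $\phi^0/2b$ or $\phi^1/2b$, parameter $2b\theta$ and radius $3br$. Let $F^0$ and $F^1$ be the second moment matrices of $\phi^0$ and $\phi^1$ in the simplified null model.

Given the $Z_j$, the two families of bridges are independent. Converting each of them gives normal vectors that are jointly independent of the $Z_j$, up to the sum of the two errors. We then convert the $Z_j$. In the other direction we generate the $Z_j$ first and the bridges afterwards. Either way, with error at most $CL^5(|\theta|+\sqrt Nr^2)$, each index $j$ corresponds to an independent normal vector with mean $((F^0)^{1/2}\theta,(F^1)^{1/2}\theta)$.

We claim that

$$\|F^0+F^1-bF\|\le Cb^2N^{-3}. \tag{12}$$

By projecting on a unit vector, we may take $\phi$ scalar. The terms of $T$ are martingale differences, so
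$$bF=E_0T^2=E_0(T-s)^2+E_0s^2 .$$
The null law of $(X_0,X_b)$ is within $N^{-3}$ of $\pi_0\otimes\pi_0$. Hence $E_0(T-s)^2=F^1+O(b^2N^{-3})$. Next, with $Q(x,dy)=\phi(x,y)P_0(x,dy)$,
$$s(x,y)P_0^b(x,dy)=\sum_{i=1}^bP_0^{i-1}QP_0^{b-i}(x,dy).$$
Each $Q(x,\cdot)$ has total mass zero. By (11), the sum is therefore within $CbN^{-3}$ in variation of its $\pi_0$-average over $x$, which is $\phi^0(y)\pi_0(dy)$. It follows that $E_0|s-\phi^0|\le CbN^{-3}$, so $E_0s^2=F^0+O(b^2N^{-3})$. This proves (12).

By (12) and Lemma 1, the vector of index $j$ can be converted to and from a group of $b$ independent $N(F^{1/2}\theta,I)$ vectors, with total error at most $C|\theta|$.

The maps so far look ahead by at most $2b$ steps. To remove this, put $3b$ standard normal vectors in front of the normal sequence, whether it is the output or the input. This costs at most $\sqrt{3b}\,|\theta|$. The first $t$ outputs now use only the first $t$ inputs, for every $t\le N$. □

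## 5. An Exact Invariance Principle

We return to the class (1) and the observations $Y_i\sim N(\Xi(p),I)$. For each direction between the infinite sequences $(X_i)$ and $(Y_i)$, take the infimum, over maps nonanticipating from time $n$, of the largest error over $p\in\Sigma$. Let $\Delta_n$ be the greater of the two values. Put
$$\rho_n=n^{-(2\beta-D)/(4\beta+2D)} .$$

**Theorem 4:** (a) If $\beta>D/2$, then $\Delta_n\le C\rho_n(\log n)^7$ for $n\ge3$, where $C$ depends only on $d,k,\eta,\beta,M$.

(b) There is a single nonanticipating map $(X_i)\mapsto(\tilde Y_i)$ with the following property. Suppose that $p\in\Sigma(\beta,M)$ for some $\beta>D/2$ and some $M$. Then an extension of the probability space carries i.i.d. $Y_i\sim N(\Xi(p),I)$ such that
$$\tilde Y_i=Y_i\quad\text{for all sufficiently large }i,\quad\text{a.s.}$$

(c) There is likewise a single nonanticipating map $(Y_i)\mapsto(\tilde X_i)$ such that, for the same $p$, almost surely $\tilde X_i=X_i$ for all sufficiently large $i$. Here $(X_i)$ is a Markov sequence with transition density $p$, defined on an extension.

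**Proof:** Let $\Pi_j$ be the $L^2$ projection on functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$ in $[0,1]^D$, and let $\Pi_{-1}=0$. Then $\|\Pi_jh-h\|_\infty\le C2^{-j\beta}\|h\|_\beta$. On the range of $\Pi_j$ we have $\|v\|_\infty\le C2^{jD/2}\|v\|_2$. Put
$$r=C(L^2/N)^{\beta/(2\beta+D)} .$$

*A pilot estimate.* From $N/3$ or more observations of either sequence, we can choose $p_0$ in a fixed finite subset of $\Sigma$ so that $\|p-p_0\|_\infty\le r$, except with probability $C/N$.

For the $Y_i$, use Theorem 1(a) and estimate $\sqrt p$ by projection. For the $X_i$, take windows of $k+1$ consecutive values at spacing $CL$. Since $p\ge\eta$, these windows are within $1/N$ of an i.i.d. sample from the density $\pi_pp$. This density has bounded Hölder norm, because $\pi_p$ is an average of products of $k$ transition densities. Estimate it by projection and divide by the estimated marginal, noting that $\pi_p\ge\eta^k$.

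In both cases take $2^{-j\beta}$ of order $r$, and apply the normal tail bound or Bernstein's inequality to each coefficient. Then move to the nearest point of a finite net of $\Sigma$ in the uniform norm.

*One block.* Fix $p_0\in\Sigma$, and suppose that $h=p-p_0$ has $\|h\|_\infty\le r$. Choose $J\le CL$ with $2^{-J\beta}\le r^2$. Let $K_j$ be the kernel of $\Pi_j-\Pi_{j-1}$, and let $h_j=(\Pi_j-\Pi_{j-1})h$. With $A=C\sqrt L$, define the finite-dimensional vectors
$$\theta=A\big(2^{jD/2}h_j\big)_{j\le J},\qquad\chi(z)=A^{-1}\big(2^{-jD/2}K_j(z,\cdot)\big)_{j\le J},$$
$$\phi(x,y)=\frac{\chi(x,y)}{p_0(x,y)}-\int\chi(x,y')\,dy' .$$
Then $|\phi|\le1$ and $\int\phi\,p_0\,dy=0$. Since $\theta^T\chi=\Pi_Jh$, we have $\theta^T\phi=h/p_0+O(r^2)$. Because $\beta>D/2$,
$$|\theta|^2\le CL\sum_j2^{jD}\min(r^2,2^{-2j\beta})\le CLr^{2-D/\beta}.$$
Thus $|\theta|+\sqrt Nr^2\le CL^2\rho_N$.

The last $\max(k,1)$ values form a first-order chain, and $p_0\ge\eta$ bounds its mixing time. So Theorem 3 applies with radius $Cr$.

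By Theorem 1(b), the linear map $\theta\mapsto\Xi'_{p_0}(p_0\,\theta^T\phi)$ has Gram matrix $F$. It therefore equals $OF^{1/2}$ for a partial isometry $O$. By Theorem 1(b) and (c),
$$|\Xi(p)-\Xi(p_0)-OF^{1/2}\theta|\le Cr^2 .$$
Shifting by $\Xi(p_0)$, applying $O$ or its adjoint, and adding noise on the orthogonal complement converts between the $Y_i$ and $N(F^{1/2}\theta,I)$ vectors with error at most $C\sqrt Nr^2$.

Hence, given a successful pilot and the current state, a block of $N$ observations can be converted in either direction, without anticipation, with error at most $CL^7\rho_N$.

*Joining the blocks.* We treat the first $n$ terms by the two-step argument of Nussbaum (1996). Split them into an earlier and a later half, $(X',X'')$ or $(Y',Y'')$. We pass through the experiment in which $X'$ and $Y''$ are observed independently.

- To go between $(X',X'')$ and $(X',Y'')$, convert the later half, taking the pilot and the initial state from $X'$.
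- To go between $(X',Y'')$ and $(Y',Y'')$, convert the earlier half, taking the pilot from $Y''$.

After time $n$, convert the blocks $(2^jn,2^{j+1}n]$, $j\ge0$, in turn, each with a pilot computed from the earlier inputs. Given everything before a block, its output has the target conditional law up to the error above, unless the pilot has failed. The errors add, and they decrease geometrically in $j$ apart from the logarithm. This proves (a).

For (b) and (c), use the blocks $(2^j,2^{j+1}]$. On the $j$-th block use the construction for the class $\Sigma(D/2+1/m_j,m_j)$. Let $m_j\to\infty$ so slowly that the error over this class, including pilot failure, is at most $j^{-2}$ for large $j$. Each $p$ under consideration lies in all but finitely many of these classes.

In (b), couple each output block maximally, given the past, with a block of true $Y_i$. The Borel–Cantelli lemma gives the result.

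In (c), first couple the output block in the same way with a true chain started from the current output state. Then couple that chain with the true chain $X$, started from its own state, so that the two coincide once they meet. As $p\ge\eta$, they fail to meet during the block with probability at most $Ce^{-c2^j}$. So almost surely the states of $\tilde X$ and $X$ agree at the ends of all late blocks, and hence the two sequences agree throughout all late blocks. □

Only the three properties in Theorem 1 were used. When $k=0$ they also hold for $\Xi(p)=2\sqrt p$.

## 6. Lower Bounds

Let $\Delta_n^0$ be the ordinary Le Cam distance between $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ over $\Sigma$. Clearly $\Delta_n^0\le\Delta_n$. Part (a) below follows the comparison of Bayes risks used by Brown and Zhang (1998) and by Ray and Schmidt-Hieber (2018).

**Theorem 5:** (a) For every $\beta>0$ and all large $n$, $\Delta_n^0\ge c\min(1,\rho_n)$. Consequently $\Delta_n\to0$ if and only if $\beta>D/2$.

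(b) If $\beta<D/2$, there is no sequence of experiments $\{N(\mu_n(p),I):p\in\Sigma\}$ whose Le Cam distance from $(X_1,\dots,X_n)$ tends to zero.

**Proof:** Bisect $[0,1]^d$ into boxes $A$ and $B$, with $X_0\in B$ if $k\ge1$. Inside $R=A^k\times B$ take a cube of side $1/2$, and divide it into $m$ equal cubes of volume $v=2^{-D}/m$.

Choose a smooth $\psi$ supported inside the unit cube, with $\int\psi(x,y)\,dy=0$, $\int\psi^2=1$ and $\gamma=\int\psi^3>0$. Let $\psi_i$ be its copy of the same height on the $i$-th cube. For $\omega\in\{0,1\}^m$ put
$$p_\omega=1+\varepsilon\sum_i\omega_i\psi_i .$$

Only windows $(X_{i-k},\dots,X_i)$ lying in $R$ enter the likelihood. They do not overlap, and they do not contain the starting values. Hence the labels $A,B$ of the observations are fair coins under every $\omega$. Given the labels, these windows are i.i.d. with density $p_\omega/|R|$ on $R$. Their number is $n|R|+O(\sqrt n\log n)$, except with probability $C/n$.

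(a) Take $m\le\sqrt n$ of order $\min(n^{1/2},n^{D/(2\beta+D)})$, and define $\varepsilon$ by $nv\varepsilon^2=a^2$. For small fixed $a\le1$, all $p_\omega$ lie in $\Sigma$. The constants below do not depend on $a$, once $n$ is large.

A Poisson process on $R$ with intensity $n'p_\omega$, where $n'=n+C\sqrt n\log n$, reproduces the Markov sample with error $C/n$. By Theorem 1 at $p_0\equiv1$, the observations $Y_1,\dots,Y_n$ reproduce independent $N(a\omega_i,1)$ variables with error $C\sqrt n\varepsilon^2$. So the Poisson process reproduces these variables with error at most

$$\Delta_n^0+Ca^2m/\sqrt n+C/n. \tag{13}$$

Consider one cube. Let $\Lambda$ be the likelihood ratio of $\omega_i=1$ to $\omega_i=0$, and put $H(z)=E_0\Lambda^z$ for $z=\frac12+it$. In the normal and Poisson models, respectively,
$$H_G(z)=e^{a^2z(z-1)/2},\qquad H_P(z)=\exp\Big(n'v\int\big((1+\varepsilon\psi)^z-1\big)\Big).$$
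Both exponents have nonpositive real part, and $n'/n-1=o(\varepsilon)$. By Taylor's formula, $(H_P-H_G)/\varepsilon$ is bounded by $C(1+|t|)^3$ and tends to $H_G(z)a^2\gamma z(z-1)(z-2)/6$.

Fourier inversion of $e^{-|x|/2}$ gives
$$e(u):=E_0\min(\Lambda,e^u)=\frac1{2\pi}\int\frac{H(z)e^{u(1-z)}}{z(1-z)}\,dt .$$
Average over $u$ with a smooth probability density $w$ supported in $[-2a,-a]$. The resulting factor in $t$ decreases rapidly, so dominated convergence gives
$$\int w(u)\frac{e_P(u)-e_G(u)}\varepsilon\,du\to\frac\gamma6\int w(u)e^{u/2-a^2/8}\Big(\frac{3a^2}2-u\Big)\frac{e^{-u^2/2a^2}}{a\sqrt{2\pi}}\,du\ge c .$$
Thus $e_P(u)-e_G(u)\ge c\varepsilon$ for some $u\in[-2a,-a]$.

Let the $\omega_i$ be independent with $P(\omega_i=1)=1/(1+e^u)$. The Bayes error for one coordinate is $b=e(u)/(1+e^u)$. Hence $c\le b_G\le b_P\le\frac12$ and $b_P-b_G\ge c\varepsilon$.

In the normal model the Bayes rule makes a $\mathrm{Bin}(m,b_G)$ number of mistakes. In the Poisson model the posterior is a product, so the number of mistakes of any rule is stochastically at least $\mathrm{Bin}(m,b_P)$. For $b$ within $m^{-1/2}$ of $b_G$, the derivative in $b$ of $P(\mathrm{Bin}(m,b)\le\lfloor mb_G\rfloor)$ is at most $-c\sqrt m$. Therefore (13) is at least
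$$c\min(1,\sqrt m\,\varepsilon)\ge c\,am/\sqrt n .$$
For small $a$ this dominates the term in $a^2$. Since $m/\sqrt n$ is of order $\min(1,\rho_n)$, part (a) follows.

(b) Suppose such experiments exist. Take $\varepsilon=n^{-1/2}$ and $m$ of order $n^{1+s}$, where $s>0$ and $(1+s)\beta<D/2$. Then $p_\omega\in\Sigma$ for large $n$. By the Varshamov–Gilbert bound there are $e^{cm}$ words $\omega$, including $0$, any two of which differ in at least $m/8$ places.

By the central limit theorem, the log likelihood ratio of two such words is asymptotically $N(-\sigma^2/2,\sigma^2)$, uniformly, with $\sigma$ bounded away from $0$ and $\infty$. The corresponding normal means must then satisfy $c_1\le|\mu_\omega-\mu_{\omega'}|\le C$. We may take $\mu_0=0$.

By comparing volumes, a subspace that passes within $c_1/4$ of all these means has dimension at least $cm$. We can therefore choose means $\mu_1,\dots,\mu_K$, with $K\ge cm$, each at distance at least $c_1/4$ from the span of its predecessors.

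Let $Y\sim N(0,I)$, and let $\xi_i$ be the indicator of $\langle\mu_i,Y\rangle>|\mu_i|^2/2$. Given the earlier inner products, $\langle\mu_i,Y\rangle$ has variance at least $c_1^2/16$, and its conditional mean is bounded with probability at least $1/2$. So the entropy of $(\xi_1,\dots,\xi_K)$ is at least $cK$.

Now simulate the normal observation from the Markov sample. Under $\omega=0$, couple it to agree with $Y$ with probability tending to one. The test $\xi_i$ is optimal between $0$ and the $i$-th word, so its simulated version has excess risk $o(1)$ in the Markov experiment. That excess risk is the null expectation of $|\Lambda_i-1|$ on the event that the test differs from $1\{\Lambda_i>1\}$, where $\Lambda_i$ is the Markov likelihood ratio. By the normal limit of $\log\Lambda_i$, this event has probability $o(1)$, uniformly in $i$.

Rounding the observations to a grid of mesh $n^{-C}$ changes each $\log\Lambda_i$ by $o(1)$. The rounded sample has entropy at most $Cn\log n$, and it predicts each $\xi_i$ with error probability $o(1)$. Fano's inequality gives $cK\le Cn\log n+o(K)$, which is a contradiction. □

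## 7. Sequential Procedures

A sequential procedure with initial sample size $n$ consists of a randomized stopping time $T\ge n$ and a decision based on the observations up to $T$.

**Theorem 6:** Let $\beta>D/2$. For every sequential procedure with initial sample size $n\ge3$ in either of the models $(X_i)$ and $(Y_i)$, there is one in the other model such that the joint laws of the stopping time and the decision differ by at most $C\rho_n(\log n)^7$, uniformly over $p\in\Sigma$.

**Proof:** Apply the given procedure to the output of the map in Theorem 4(a). For $t\ge n$, the first $t$ outputs use only the first $t$ inputs. The result is therefore a stopping time and a decision of the required kind, and the bound is inherited from the whole sequence. □

In particular, the minimax risks of the two models differ by at most this amount for every loss with values in $[0,1]$. The loss may depend on $T$ in any way.

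As an illustration, let $U_j$ be the first component of the $j$-th transformed observation, multiplied by $\ell^{1/2}$, where $\ell$ is the constant in the proof of Theorem 1. Let $K$ be a bounded kernel on $\mathbb R^D$ with integral one. Fix a point $z$ and bandwidths $h_j$ such that each $K((z-\cdot)/h_j)$ is supported in $[0,1]^D$. The weights of Wegman and Davies give the recursive estimator of $\sqrt{p(z)}$

$$g_t=\frac1{w_t}\sum_{j\le t}h_j^{-D/2}\int K\Big(\frac{z-u}{h_j}\Big)U_j(du),\qquad w_t=\sum_{j\le t}h_j^{D/2}.$$

Let $\bar g_t$ be its mean in the Gaussian model, a kernel average of $\sqrt p$ near $z$. In that model $w_t(g_t-\bar g_t)$ is exactly a normal random walk, with known step variance $\sigma^2=\ell\int K^2$. For such a walk, the mixture inequality of Robbins (1970) states that

$$|g_t-\bar g_t|<\frac\sigma{w_t}\Big((t+n)\log\frac{t+n}{n\alpha^2}\Big)^{1/2}\quad\text{for all }t$$

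with probability at least $1-\alpha$. Computed from the Markov sequence, these intervals therefore cover $\bar g_T$ with probability at least $1-\alpha-C\rho_n(\log n)^7$, for every finite stopping time $T\ge n$ and every $p\in\Sigma$, provided $\beta>D/2$.
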